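\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}

\title[Piecewise Balanced Reduction via Least-Squares Transitions]{A Priori Error Bounds for Piecewise Balanced Reduction of Switched Linear Systems via Least-Squares State Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Piecewise balanced reduction (PBR), due to Manucci and Unger, reduces each mode of a switched linear system with its own Gramians and projects the reduced state at every switch. Its error bound involves the trajectories of the full model and of all intermediate truncations. We first give a bound that needs only the reduced states at the switching times. We then show that the PBR error can grow exponentially in the number $K$ of switches, and that least-squares state transitions remove this growth without changing the reduced modes.

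With these transitions, for every switching signal on $[0,T]$ and all positive definite Gramians, the error is at most $\e^{\lambda T}(\sqrt K+\sqrt{K+1})$ times the twice-the-tail bound of the worst mode. The rate $\lambda$ is explicit for approximate solutions of generalized Lyapunov equations. If the Gramians satisfy the Lyapunov inequalities of their own modes and dominate those of the switched system up to a factor $\kappa$, then $\kappa$ replaces $\e^{\lambda T}$, and under these hypotheses no choice of transitions improves the order $\sqrt K$. If the full model is exponentially stable along a signal with any positive average dwell time, then transitions at the switches and at regular time steps give an exponentially stable reduced model and a bound independent of $K$ and $T$. The transitions depend on the past of the signal and require full-order matrix computations, none of which involves the input. For $M$ modes, constant transitions computed from the Gramians alone achieve the factor $\e^{\lambda T}\sqrt{M(K+1)}$.
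\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the \emph{switched linear system} (SLS)
\begin{equation}\label{FOM}
\dot x(t)=A_{q(t)}x(t)+B_{q(t)}u(t),\qquad x(0)=0,\qquad y(t)=C_{q(t)}x(t),
\end{equation}
with state $x(t)\in\R^n$, square integrable input $u$, and output $y$. The signal $q$ takes values in $\{1,\dots,M\}$, is right continuous, and has finitely many jumps on bounded intervals. We call \eqref{FOM} the \emph{full-order model} (FOM). Given a horizon $T$, we fix a grid $0=t_0<\dots<t_{K+1}=T$ that contains the switching times, and put $q_k:=q(t_k)$. Unless stated otherwise the grid has no other interior points, so $K$ counts the switches.

The \emph{piecewise balanced reduction} (PBR) of Manucci and Unger \cite{MU} solves a pair of \emph{generalized Lyapunov equations} (GLEs) for each mode $j$ and derives from it balancing projection matrices $V_j,W_j\in\R^{n\times r_j}$. With $\hat A_j:=W_j^\T A_jV_j$, $\hat B_j:=W_j^\T B_j$, and $\hat C_j:=C_jV_j$, the \emph{reduced-order model} (ROM) is
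\begin{equation}\label{ROM}
\dot{\hat x}=\hat A_q\hat x+\hat B_qu,\qquad \hat x(0)=0,\qquad \hat x(t_k^+)=J_k\hat x(t_k^-),\qquad \hat y=\hat C_q\hat x,
\end{equation}
and the state transitions chosen in \cite{MU} are
\begin{equation}\label{proj}
J_k=W_{q_k}^\T V_{q_{k-1}}.
\end{equation}
The main theorem of that paper, \cite[Thm.~4.3]{MU}, bounds $\|y-\hat y\|$ by three terms. The first is twice a sum of discarded singular values times $\|u\|$. The others account for the jumps of the Gramians and for the violation of certain \emph{linear matrix inequalities} (LMIs) by computed Gramians. These two terms contain the trajectories of all truncations up to order $n$, including the FOM itself, and in practice they are approximated without a guarantee \cite[Sec.~4.5]{MU}. The theorem therefore does not say whether small discarded singular values imply a small error, and evaluating it rigorously costs more than computing the error.

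\subsection{Main contributions}
Let $s$ be the largest, over the modes, of the sums of distinct discarded singular values. We allow arbitrary positive definite Gramians, mode-dependent orders, and mode-dependent multiplicities. Violations of the LMIs enter through two rates, $\lambda_0$ for the active mode and $\lambda$ for all modes. Both are explicit for approximate GLE solutions (Proposition~\ref{rates}).

First, for the unchanged ROM of \cite{MU}, Theorem~\ref{post} gives a bound that depends on the state only through the vectors $\hat x(t_k^\pm)$. The price is a factor $\sqrt M\e^{\lambda T}$. We also show that with \eqref{proj} the error can grow exponentially in $K$, even for dissipative modes and exact GLE solutions (Proposition~\ref{unstable}).

Second, we keep the reduced modes and change only the $J_k$. Both trajectory-dependent terms then disappear. Our main result, Theorem~\ref{main}, gives transitions determined by the past of $q$ such that
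\begin{equation}\label{intro}
\|y-\hat y\|\le 2\kappa\,\e^{\lambda_0h}\big(\sqrt K+\sqrt{K+1}\big)\,s\,\|u\|.
\end{equation}
Here $h$ is the largest grid step, and $\kappa\ge1$ is a factor up to which the Gramians of the modes dominate those of the FOM at the grid points. No dwell time is required. Without any domination hypothesis, the construction gives \eqref{intro} with $\e^{\lambda T}$ in place of $\kappa\e^{\lambda_0h}$ (Corollary~\ref{any}). Constant transition matrices achieve $2\e^{\lambda T}\sqrt{M(K+1)}\,s\|u\|$ (Theorem~\ref{static}).

Third, suppose that the FOM is exponentially stable along $q$ and that $q$ has a positive average dwell time, however small. On a grid with bounded steps we then obtain an exponentially stable ROM and an explicit bound independent of $K$ and $T$ (Corollary~\ref{stable}).

Finally, neither the order $\sqrt K$ nor the linear dependence on $\kappa$ in \eqref{intro} can be improved by other transitions (Proposition~\ref{sharp}).

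\subsection{Literature review and state-of-the-art}
If one pair of Gramians satisfies the LMIs of all modes, the twice-the-tail bound holds for every signal \cite[Thm.~6]{PWL}. The GLE Gramians of \cite{PGB} inherit this bound only under additional assumptions. For mode-dependent Gramians, \cite{GPAF} gives a bound for sufficiently slow switching. The dwell time is removed in \cite{GPLWA} by imposing LMIs across the switches. For a jump-free system in which all switches are allowed, those LMIs force the Gramians of all modes to coincide. Time-varying balancing is analyzed in \cite{SR}, but it does not produce finitely many reduced modes. Recently, PBR has been used for certified optimal control \cite{KMUV}. There, an explicit estimator whose cost is independent of $n$ is given for the case in which the pure tail bound applies.

The idea of redesigning the transitions after reducing each mode is due to earlier work, see in particular \cite{PP}, where the reduced order is selected by a randomized method. We are not aware of an earlier design with a bound such as \eqref{intro}. Our proofs use several known tools: the storage function for the removal of one singular value (see \cite{SR,PWL} and \cite[Lem.~7]{GPLWA}), the completion of squares and shift used for bilinear systems \cite{Red}, and the parallel sum \cite{AD}. The transition \eqref{LS} has the form of the classical linear least-squares estimator.

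\subsection{Organization of the manuscript}
Section~\ref{sec2} collects the estimates for a single switching interval. Section~\ref{sec3} treats the ROM of \cite{MU}, and Section~\ref{sec4} introduces the new transitions. Section~\ref{sec5} contains the lower bounds. One technical proof is deferred to Appendix~\ref{app}.

\subsection{Notation}
We write $\|x\|_X^2:=x^\T Xx$ for $X\succeq0$. Unmarked norms are Euclidean norms, operator norms, or the norm of $L_2(0,T)$. We set $I_k:=(t_k,t_{k+1})$, $h_k:=t_{k+1}-t_k$, and $h:=\max_kh_k$, and $\|\cdot\|_{I_k}$ is the norm of $L_2(I_k)$. The symbols ${}^*$ and ${}^\dagger$ denote the adjoint and the Moore--Penrose inverse. The evolution operator of \eqref{FOM} is $\Phi(t,t')$.

\section{Preliminaries}\label{sec2}

\subsection{Piecewise balancing}
For each mode let $P_j,Q_j\succ0$ be given. We call them Gramians regardless of their origin. Choose $\bar V_j$ and $\bar W_j=\bar V_j^{-\T}$ with
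\[
\bar W_j^\T P_j\bar W_j=\bar V_j^\T Q_j\bar V_j=\diag(\sigma_1(j),\dots,\sigma_n(j)),\qquad \sigma_1(j)\ge\dots\ge\sigma_n(j).
\]
Fix $0\le r_j<n$, with $\sigma_{r_j}(j)>\sigma_{r_j+1}(j)$ if $r_j>0$. Then $V_j$ and $W_j$ consist of the first $r_j$ columns of $\bar V_j$ and $\bar W_j$. Let $\mathcal D_j$ be the set of distinct values among $\sigma_{r_j+1}(j),\dots,\sigma_n(j)$, and put
\[
s_j:=\sum_{d\in\mathcal D_j}d,\qquad s:=\max_js_j.
\]

\subsection{Inexact Gramians and the LMIs}
Consider the inequalities
\begin{equation}\label{LMI}
A_iP_j+P_jA_i^\T+B_iB_i^\T\preceq2\mu P_j,\qquad A_i^\T Q_j+Q_jA_i+C_i^\T C_i\preceq2\mu Q_j.
\end{equation}
Throughout, $\lambda_0\ge0$ is a value of $\mu$ for which \eqref{LMI} holds whenever $i=j$, and $\lambda\ge0$ is one for which it holds for all $i,j$. Such values exist because $P_j,Q_j\succ0$.

Multiplying all states, inputs, and outputs by $\e^{-\mu t}$ replaces $A_j$ and $\hat A_j$ by $A_j-\mu I$ and $\hat A_j-\mu I$, and leaves the $J_k$ unchanged. We call this \emph{shifting by $\mu$}. It turns the right-hand sides of \eqref{LMI} into zero.

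With $N_{ij}:=A_i-A_j$ and a scaling parameter $\beta>0$, the GLEs of \cite{MU} read
\begin{equation}\label{GLE}
\begin{aligned}
A_jP+PA_j^\T+\textstyle\sum_{i}\big(\beta^{-1}N_{ij}PN_{ij}^\T+B_iB_i^\T\big)&=0,\\
A_j^\T Q+QA_j+\textstyle\sum_{i}\big(\beta^{-1}N_{ij}^\T QN_{ij}+C_i^\T C_i\big)&=0.
\end{aligned}
\end{equation}

\begin{proposition}\label{rates}
Suppose that $\tilde P_j,\tilde Q_j\succeq0$ make the left-hand sides of \eqref{GLE} at most $\varepsilon I$, and that $A_i+A_i^\T\preceq2\omega I$ for all $i$. For $P_j=\tilde P_j+\delta I$ and $Q_j=\tilde Q_j+\delta I$ with $\delta>0$, one can take
\[
\lambda_0=\max\{0,\ \omega+\varepsilon/(2\delta)\},\qquad\lambda=\max\{\beta/2,\ \lambda_0\}.
\]
For exact positive definite solutions $P_j,Q_j$, one can take $\lambda_0=0$ and $\lambda=\beta/2$.
\end{proposition}
\begin{proof}
Expanding $(N_{ij}-\beta I)\tilde P_j(N_{ij}-\beta I)^\T\succeq0$ gives $N_{ij}\tilde P_j+\tilde P_jN_{ij}^\T\preceq\beta^{-1}N_{ij}\tilde P_jN_{ij}^\T+\beta\tilde P_j$. Hence
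\[
A_iP_j+P_jA_i^\T+B_iB_i^\T\preceq\beta\tilde P_j+(\varepsilon+2\delta\omega)I,
\]
and the term $\beta\tilde P_j$ can be omitted if $i=j$. The argument for $Q_j$ is the same. For exact solutions use these inequalities with $\varepsilon=\delta=0$.
\end{proof}

\subsection{A storage function for balanced truncation}
The usual proof of the twice-the-tail bound removes one singular value at a time, which is why intermediate trajectories appear in \cite{MU}. We eliminate them by minimizing over the intermediate states, and the minimum has a closed form. Let $\Theta_j$ be the diagonal matrix with entries
\[
\theta_i(j):=\sum_{d\in\mathcal D_j}\log\frac{\sigma_i(j)+d}{\sigma_i(j)-d},\qquad i=1,\dots,r_j,
\]
and define
\begin{gather*}
H_j:=2s_j\bar W_j\diag(\coth\Theta_j,I)\bar W_j^\T,\qquad L_j:=V_j(\cosh\Theta_j)^{-1},\qquad G_j:=2s_j\tanh\Theta_j,\\
S_j(x,\hat x):=\|x-L_j\hat x\|_{H_j}^2+\|\hat x\|_{G_j}^2.
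\end{gather*}

\begin{lemma}\label{storage}
For all $x\in\R^n$ and $\hat x\in\R^{r_j}$,
\begin{equation}\label{sandwich}
S_j(x,\hat x)\ge\|x-V_j\hat x\|_{Q_j}^2,\qquad S_j(x,W_j^\T x)\le4s_j^2\|x\|_{P_j^{-1}}^2.
\end{equation}
Suppose that $AP_j+P_jA^\T+BB^\T\preceq0$ and $A^\T Q_j+Q_jA+C^\T C\preceq0$. Then all solutions of $\dot x=Ax+Bu$ and $\dot{\hat x}=W_j^\T(AV_j\hat x+Bu)$ on an interval $[t',t'']$, with any initial values, satisfy
\begin{equation}\label{diss}
\Big[S_j(x,\hat x)\Big]_{t'}^{t''}+\int_{t'}^{t''}\|C(x-V_j\hat x)\|^2\dd t\le4s_j^2\int_{t'}^{t''}\|u\|^2\dd t.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Now run mode $j=q_k$ on $I_k$ from any state $z$, and its reduction from $W_j^\T z$. Shifting by $\lambda_0$ and combining \eqref{sandwich} with \eqref{diss}, we obtain for these two local solutions
\begin{equation}\label{local}
\|x(t_{k+1})-V_j\hat x(t_{k+1}^-)\|_{Q_j}^2+\|y-\hat y\|_{I_k}^2\le4s_j^2\e^{2\lambda_0h_k}\big(\|z\|_{P_j^{-1}}^2+\|u\|_{I_k}^2\big).
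\end{equation}

\section{Accuracy and stability of the original PBR}\label{sec3}

\subsection{Error certification}
We measure state errors with the parallel sum $H:=(\sum_iH_i^{-1})^{-1}$. It satisfies \cite{AD}
\begin{equation}\label{parallel}
\|e\|_H^2=\min\Big\{\sum_i\|e_i\|_{H_i}^2:\ \sum_ie_i=e\Big\},
\end{equation}
the minimum being attained at $e_i=H_i^{-1}He$. In particular $H\preceq H_j$ for every $j$. Put
\[
\Psi_j(x,\hat x):=\|x-L_j\hat x\|_H^2+\|\hat x\|_{G_j}^2\le S_j(x,\hat x).
\]

\begin{lemma}\label{joint}
If $\lambda=0$ and $j=q_k$, then the solutions of \eqref{FOM} and \eqref{ROM} satisfy
\[
\Big[\Psi_j(x,\hat x)\Big]_{t_k^+}^{t_{k+1}^-}+\frac1M\|y-\hat y\|_{I_k}^2\le4s_j^2\|u\|_{I_k}^2.
\]
\end{lemma}
\begin{proof}
Split $x(t_k)-L_j\hat x(t_k^+)=\sum_ie_i$ optimally as in \eqref{parallel}. For $i\ne j$, let $e_i$ evolve on $I_k$ by $\dot e_i=A_je_i$. Then $z:=x-\sum_{i\ne j}e_i$ solves $\dot z=A_jz+B_ju$. By \eqref{parallel},
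\[
\Psi_j(x,\hat x)\le S_j(z,\hat x)+\sum_{i\ne j}S_i(e_i,0)
\]
on $I_k$, with equality at $t_k^+$. Since $\lambda=0$, inequality \eqref{diss} applies to $(A_j,B_j,C_j)$ with each pair of Gramians. Use it for $S_j(z,\hat x)$ with input $u$ and for each $S_i(e_i,0)$ with input zero, and add. The $M$ output errors that occur sum to $y-\hat y$, so the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{theorem}[Error bound from the reduced states]\label{post}
For any signal and any transitions $J_k$, in particular for \eqref{proj}, set
\[
\Delta_k:=\|\hat x(t_k^+)\|_{G_{q_k}}^2-\|\hat x(t_k^-)\|_{G_{q_{k-1}}}^2,\qquad w_k:=L_{q_k}\hat x(t_k^+)-L_{q_{k-1}}\hat x(t_k^-).
\]
Then the radicand below is nonnegative, and
\[
\|y-\hat y\|\le\sqrt M\,\e^{\lambda T}\bigg[\Big(4s^2\|u\|^2+\sum_{k=1}^K\e^{-2\lambda t_k}\Delta_k\Big)^{1/2}+\sum_{k=1}^K\e^{-\lambda t_k}\|w_k\|_H\bigg].
\]
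\end{theorem}
\begin{proof}
Since $\e^{-\lambda T}\|f\|\le\|\e^{-\lambda t}f\|\le\|f\|$ for $f\in L_2(0,T)$, shifting by $\lambda$ reduces the claim to $\lambda=0$. Define
\[
c_k:=4s^2\|u\|_{I_k}^2+\|\hat x(t_k^+)\|_{G_{q_k}}^2-\|\hat x(t_{k+1}^-)\|_{G_{q_k}}^2.
\]
Applying \eqref{diss} on $I_k$ to the full-order solution that starts at $L_{q_k}\hat x(t_k^+)$ shows that $c_k\ge0$. Moreover, $\sum_kc_k\le4s^2\|u\|^2+\sum_k\Delta_k$. Let
\[
E(t):=\Big(\frac1M\int_0^t\|y-\hat y\|^2\dd t'+\|x(t)-L_{q(t)}\hat x(t)\|_H^2\Big)^{1/2}.
\]
Lemma~\ref{joint} gives $E(t_{k+1}^-)^2\le E(t_k^+)^2+c_k$, and the triangle inequality gives $E(t_k^+)\le E(t_k^-)+\|w_k\|_H$. We have $E(0)=0$, and $\sqrt{(a+b)^2+c}\le\sqrt{a^2+c}+b$ for $a,b,c\ge0$. Induction now yields $E(T^-)\le(\sum_kc_k)^{1/2}+\sum_k\|w_k\|_H$.
\end{proof}

\begin{remark}
Modes that share their Gramians and projection matrices need to be counted only once in $H$ and in the factor $M$. If all modes share them, then \eqref{proj} gives $\Delta_k=0$ and $w_k=0$, and for $\lambda=0$ we recover the bound $2s\|u\|$ of \cite{PWL}.
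\end{remark}

\subsection{Instability caused by the projections}
The jump terms cannot be bounded a priori by a polynomial in $K$ as long as \eqref{proj} is used.

\begin{proposition}\label{unstable}
There is an SLS with $n=M=2$ and $A_j+A_j^\T\prec0$ whose ROM \eqref{ROM}, \eqref{proj} of order one, built from the exact solutions of \eqref{GLE} with $\beta=1$, has the following properties for a constant input.
\begin{enumerate}
\item If $q$ switches at every positive integer, then $y$ is bounded and $\hat y$ grows exponentially.
\item If $T=3$ and all $K$ switches lie in $[1,2]$, then $\|y-\hat y\|\ge c(13/12)^K-c'$, with constants $c,c'>0$ independent of $q$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take
\begin{gather*}
A_1=A_2^\T=\frac1{200}\begin{bmatrix}-9&10\\-10&-9\end{bmatrix},\qquad B_j=C_j=\frac1{\sqrt{50}}\begin{bmatrix}\sqrt{51}&0\\0&1\end{bmatrix},\\
P_1=Q_2=\begin{bmatrix}18&-5\\-5&8\end{bmatrix},\qquad P_2=Q_1=\begin{bmatrix}18&5\\5&8\end{bmatrix}.
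\end{gather*}
Multiplied by $100$, the GLE for $P_1$ is the identity
\[
-\begin{bmatrix}212&5\\5&22\end{bmatrix}+\begin{bmatrix}8&5\\5&18\end{bmatrix}+\begin{bmatrix}204&0\\0&4\end{bmatrix}=0.
\]
The other three follow by conjugation with $\diag(1,-1)$ and from $N_{21}^\T=-N_{21}$. The solutions are unique because $A_j+A_j^\T=-0.09I$ and $\|N_{21}\|^2=0.01$.

Both modes have singular values $17$ and $7$, and
\[
V_1=W_2=\tfrac1{\sqrt{24}}(5,-1)^\T,\qquad W_1=V_2=\tfrac1{\sqrt{24}}(5,1)^\T,
\]
as one checks from $Q_jV_j=17W_j$, $P_jW_j=17V_j$, and $\det P_j=119$. Hence $\hat A_j=-79/1200$ and $J_k=13/12$. For $u\equiv(1,0)^\T$, both $\hat B_ju$ and the first entry of $\hat C_j$ equal one positive number. Thus $\hat x(1^-)>0$, and for $t\ge1$,
\[
\hat x(t)\ge(13/12)^k\,\e^{-79(t-1)/1200}\,\hat x(1^-),
\]
where $k$ is the number of switches in $[1,t]$. By dissipativity, $y$ is bounded uniformly in $t$ and $q$. This proves the second claim. The first follows from $\frac{13}{12}\e^{-79/1200}\ge\frac{13}{12}\cdot\frac{1121}{1200}>1$.
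\end{proof}

\section{PBR using least-squares state transitions}\label{sec4}
The transition \eqref{proj} is an oblique projection and can amplify the error already present. In both constructions below, the transition acts on the error as an orthogonal projection. The old error is then not amplified, and the defect created by the switch is orthogonal to it. Defects therefore add in squares, which leads to the order $\sqrt K$.

\subsection{Constant transition matrices}
For a switch from mode $j$ to mode $i$, define
\begin{equation}\label{const}
J_{ij}:=\big(L_i^\T HL_i+G_i\big)^{-1}L_i^\T HL_j.
\end{equation}

\begin{theorem}[A priori bound with constant transitions]\label{static}
For every signal, the ROM \eqref{ROM} with $J_k=J_{q_kq_{k-1}}$ satisfies
\[
\|y-\hat y\|\le2\e^{\lambda T}\Big(M\sum_{k=0}^Ks_{q_k}^2\Big)^{1/2}\|u\|\le2\e^{\lambda T}\sqrt{M(K+1)}\,s\,\|u\|.
\]
\end{theorem}
\begin{proof}
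After shifting we may assume $\lambda=0$. For every $i$, \eqref{LMI} gives
\[
\tfrac{\mathrm d}{\mathrm dt}\|x\|_{P_i^{-1}}^2\le-\|B_q^\T P_i^{-1}x\|^2+2x^\T P_i^{-1}B_qu\le\|u(t)\|^2,
\]
so $\|x(t)\|_{P_i^{-1}}^2\le\int_0^t\|u\|^2\dd t'$.

Consider a switch from $j$ to $i$ at $t_k$, and write $x=x(t_k)$ and $\hat x^\pm=\hat x(t_k^\pm)$. Equip $\R^n\times\R^{r_i}$ with the inner product given by $\diag(H,G_i)$, and let $\Pi$ be the orthogonal projector onto $\{(L_i\xi,\xi):\xi\in\R^{r_i}\}$. Then $\Psi_i(x,\xi)$ is the squared distance from $(x,0)$ to $(L_i\xi,\xi)$. The normal equations and \eqref{const} show that $(L_i\hat x^+,\hat x^+)=\Pi(L_j\hat x^-,0)$. In the norm of this space,
\begin{align*}
\Psi_i(x,\hat x^+)&=\|\Pi(x-L_j\hat x^-,0)\|^2+\|(I-\Pi)(x,0)\|^2\\
&\le\Psi_j(x,\hat x^-)+\Psi_i(x,W_i^\T x)\le\Psi_j(x,\hat x^-)+4s_i^2\int_0^{t_k}\|u\|^2\dd t,
\end{align*}
where the last step uses $\Psi_i\le S_i$ and \eqref{sandwich}. Adding these inequalities to those of Lemma~\ref{joint} gives
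\[
\frac1M\|y-\hat y\|^2\le\sum_{k=0}^K4s_{q_k}^2\int_0^{t_{k+1}}\|u\|^2\dd t.\qedhere
\]
\end{proof}

\subsection{Transitions that depend on the past of the signal}
The factor $\e^{\lambda T}$ arises because each pair of Gramians was used in every mode. We now use each pair only in its own mode. With $j=q_k$, let $\Phi_k:=\e^{A_jh_k}$ and define $R_k\colon L_2(I_k)\to\R^n$ and $O_k\colon\R^n\to L_2(I_k)$ by
\[
R_ku:=\int_{I_k}\e^{A_j(t_{k+1}-t)}B_ju(t)\dd t,\qquad(O_kz)(t):=C_j\e^{A_j(t-t_k)}z.
\]
Let $\hat\Phi_k$ and $\hat R_k$ be the corresponding objects for the reduced mode.

\begin{assumption}\label{ass}
The numbers $\rho\in(0,1]$ and $\kappa\ge1$ and the positive semidefinite matrices $Y_0,\dots,Y_K$ and $Z_1,\dots,Z_{K+1}$ satisfy
\begin{align}
\Phi_kY_k\Phi_k^\T+R_kR_k^*&\preceq\rho Y_{k+1}\quad(0\le k<K),&Y_k&\preceq\kappa P_{q_k}\quad(0\le k\le K),\label{Y}\\
\Phi_k^\T Z_{k+1}\Phi_k+O_k^*O_k&\preceq\rho Z_k\quad(1\le k\le K),&Z_k&\preceq\kappa Q_{q_{k-1}}\quad(1\le k\le K).\label{Z}
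\end{align}
\end{assumption}

The assumption can be met for every SLS and every signal: start from $Y_0=Z_{K+1}=0$, impose equality in the two recursions, and take $\kappa$ large enough. For $\rho=1$ this choice gives the reachability and observability Gramians of the FOM at $t_k$. The assumption involves neither the ROM nor the orders $r_j$.

On $\mathcal H_k:=\R^n\oplus L_2(I_k)$ define
\[
F_k(\xi,u):=\Phi_kY_k^{1/2}\xi+R_ku,\qquad\hat F_k(\xi,u):=\hat\Phi_kW_{q_k}^\T Y_k^{1/2}\xi+\hat R_ku.
\]
These are the terminal states of the full and the reduced mode on $I_k$. We replace the matrix $V_{q_k}$ in \eqref{proj} by a matrix $X$ that minimizes the Hilbert--Schmidt norm of $F_k-X\hat F_k$. That is, we set
\begin{equation}\label{LS}
J_{k+1}:=W_{q_{k+1}}^\T F_k\hat F_k^\dagger=W_{q_{k+1}}^\T\big(F_k\hat F_k^*\big)\big(\hat F_k\hat F_k^*\big)^\dagger,\qquad0\le k<K.
\end{equation}
The two factors in parentheses are matrices of sizes $n\times r_{q_k}$ and $r_{q_k}\times r_{q_k}$. If the $Y_k$ come from the forward recursion, then $J_k$ depends only on the restriction of $q$ to $[0,t_k]$. The $Z_k$ are needed only in the analysis.

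\begin{theorem}[A priori error bound of the PBR with least-squares transitions]\label{main}
Let the grid contain the switching times, possibly among other points, and let Assumption~\ref{ass} hold. Put $K_\rho:=\rho+\rho^2+\dots+\rho^K\le K$. Then the ROM \eqref{ROM} with the transitions \eqref{LS} satisfies, for every input,
\begin{equation}\label{mainbound}
\|y-\hat y\|\le2\kappa\,\e^{\lambda_0h}\Big(\sqrt{K_\rho}+\sqrt{K_\rho+1}\Big)\,s\,\|u\|.
\end{equation}
If $\rho<1$, the factor in parentheses is at most $\big((1+\sqrt\rho)/(1-\sqrt\rho)\big)^{1/2}$ for all $K$.
\end{theorem}
\begin{proof}
Set $\gamma:=2s\sqrt\kappa\,\e^{\lambda_0h}$. For $(\xi,u)\in\mathcal H_k$, let $D_k(\xi,u)\in L_2(I_k)$ be the difference between the outputs of the full and the reduced mode, started at $Y_k^{1/2}\xi$ and $W_{q_k}^\T Y_k^{1/2}\xi$. By \eqref{Y} we have $\|Y_k^{1/2}\xi\|_{P_{q_k}^{-1}}^2\le\kappa\|\xi\|^2$, so \eqref{local} gives
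\begin{equation}\label{gamma}
\big\|Q_{q_k}^{1/2}(F_k-V_{q_k}\hat F_k)\big\|\le\gamma,\qquad\|D_k\|\le\gamma.
\end{equation}

\emph{Step 1: a recursion for the adjoint error.} Fix $v\in L_2(0,T)$ with values in the output space. Let $p$ and $\hat p$ solve
\[
-\dot p=A_q^\T p+C_q^\T v,\qquad-\dot{\hat p}=\hat A_q^\T\hat p+\hat C_q^\T v,\qquad\hat p(t_k^-)=J_k^\T\hat p(t_k^+),
\]
with zero values at $T$, and put $\eta:=B_q^\T p-\hat B_q^\T\hat p$. Integration by parts gives $\langle y-\hat y,v\rangle=\langle u,\eta\rangle$, so it suffices to bound $\|\eta\|$ in terms of $\|v\|$.

Write $p_k:=p(t_k)$, $e_k:=p_k-W_{q_k}\hat p(t_k^+)$, and $\xi_k:=Y_k^{1/2}e_k$, and let $v_k$ and $\eta_k$ be the restrictions of $v$ and $\eta$ to $I_k$. Integrating by parts on $I_k$ against the two local solutions that define $D_k$, and subtracting, we obtain
\[
(\xi_k,\eta_k)=F_k^*p_{k+1}-\hat F_k^*\hat p(t_{k+1}^-)+D_k^*v_k\qquad\text{in }\mathcal H_k.
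\]
Let $\Pi_k:=\hat F_k^\dagger\hat F_k$, the orthogonal projector onto the range of $\hat F_k^*$. For $k<K$, \eqref{LS} gives
\[
\hat F_k^*\hat p(t_{k+1}^-)=\Pi_kF_k^*W_{q_{k+1}}\hat p(t_{k+1}^+)=\Pi_kF_k^*(p_{k+1}-e_{k+1}).
\]
By \eqref{Y}, $F_kF_k^*\preceq\rho Y_{k+1}$. Hence $F_k^*=E_kY_{k+1}^{1/2}$ for a linear map $E_k$ with $\|E_k\|\le\sqrt\rho$. With $f_k:=(I-\Pi_k)F_k^*p_{k+1}$ and $g_k:=D_k^*v_k$, we arrive at
\begin{equation}\label{rec}
(\xi_K,\eta_K)=g_K,\qquad(\xi_k,\eta_k)=\Pi_kE_k\xi_{k+1}+f_k+g_k\quad(k<K).
\end{equation}
By linearity, $(\xi_k,\eta_k)=(\xi_k',\eta_k')+(\xi_k'',\eta_k'')$, where the first summand solves \eqref{rec} with all $g_k$ replaced by zero, and the second with all $f_k$ replaced by zero.

\emph{Step 2: the part driven by the $f_k$.} As $f_k$ is orthogonal to the range of $\Pi_k$,
\[
\|\xi_k'\|^2+\|\eta_k'\|_{I_k}^2\le\|\xi_{k+1}'\|^2+\|f_k\|^2.
\]
Also $f_k=(I-\Pi_k)(F_k-V_{q_k}\hat F_k)^*p_{k+1}$, because $(I-\Pi_k)\hat F_k^*=0$. Summing and using \eqref{gamma} yields
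\begin{equation}\label{etaone}
\|\eta'\|^2\le\gamma^2\sum_{k=1}^K\|p_k\|_{Q_{q_{k-1}}^{-1}}^2.
\end{equation}
Define $\pi_{K+1}:=0$ and $\pi_k:=\rho(\pi_{k+1}+\|v\|_{I_k}^2)$. We claim that $|z^\T p_k|^2\le\pi_k\|z\|_{Z_k}^2$ for all $z\in\R^n$ and $1\le k\le K+1$. This is clear for $k=K+1$. Since $p_k=\Phi_k^\T p_{k+1}+O_k^*v_k$, backward induction, the Cauchy--Schwarz inequality, and \eqref{Z} give
\[
|z^\T p_k|^2\le\big(\|\Phi_kz\|_{Z_{k+1}}^2+\|O_kz\|_{I_k}^2\big)\big(\pi_{k+1}+\|v\|_{I_k}^2\big)\le\pi_k\|z\|_{Z_k}^2.
\]
Choosing $z=Q_{q_{k-1}}^{-1}p_k$ and using \eqref{Z} again, we find $\|p_k\|_{Q_{q_{k-1}}^{-1}}^2\le\kappa\pi_k$. Since $\sum_{k=1}^K\pi_k\le K_\rho\|v\|^2$, inequality \eqref{etaone} implies $\|\eta'\|\le\gamma\sqrt{\kappa K_\rho}\,\|v\|$.

\emph{Step 3: the part driven by the $g_k$.} Put
\[
a_k:=\|\xi_k''\|^2+\sum_{l\ge k}\|\eta_l''\|_{I_l}^2,\qquad\nu_k:=1+\rho+\dots+\rho^{K-k}.
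\]
Then $a_K/\nu_K=\|g_K\|^2$. For $k<K$ we have $\nu_k=1+\rho\nu_{k+1}\ge\nu_{k+1}$, and the Cauchy--Schwarz inequality gives
\[
\|\xi_k''\|^2+\|\eta_k''\|_{I_k}^2\le\big(\sqrt\rho\,\|\xi_{k+1}''\|+\|g_k\|\big)^2\le\nu_k\Big(\frac{\|\xi_{k+1}''\|^2}{\nu_{k+1}}+\|g_k\|^2\Big).
\]
Therefore $a_k/\nu_k\le a_{k+1}/\nu_{k+1}+\|g_k\|^2$. With \eqref{gamma} we conclude that
\[
\|\eta''\|^2\le a_0\le\nu_0\sum_k\|g_k\|^2\le(K_\rho+1)\gamma^2\|v\|^2.
\]
Adding the bounds on $\|\eta'\|$ and $\|\eta''\|$ and using $\kappa\ge1$ proves \eqref{mainbound}. The last assertion follows from $K_\rho\le\rho/(1-\rho)$.
\end{proof}

To estimate $\kappa$, differentiate $\e^{-2\lambda(t-t')}\Phi(t,t')P_j\Phi(t,t')^\T$ with respect to $t'$, use \eqref{LMI}, and integrate. Together with the dual computation, this gives for every $j$
\begin{equation}\label{dom}
\begin{aligned}
\int_0^t\e^{-2\lambda(t-t')}\Phi(t,t')B_{q(t')}B_{q(t')}^\T\Phi(t,t')^\T\dd t'&\preceq P_j,\\
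\int_t^T\e^{-2\lambda(t'-t)}\Phi(t',t)^\T C_{q(t')}^\T C_{q(t')}\Phi(t',t)\dd t'&\preceq Q_j.
\end{aligned}
\end{equation}

\begin{corollary}\label{any}
For all positive definite Gramians and every signal, there are transitions $J_k$, depending on $q$ only through its restriction to $[0,t_k]$, such that
\[
\|y-\hat y\|\le2\e^{\lambda T}\big(\sqrt K+\sqrt{K+1}\big)\,s\,\|u\|.
\]
\end{corollary}
\begin{proof}
Shift by $\lambda$. The shifted system has $\lambda_0=0$. It satisfies Assumption~\ref{ass} with $\rho=\kappa=1$ if $Y_k$ and $Z_k$ are the integrals in \eqref{dom} at $t=t_k$. Apply Theorem~\ref{main} to it and undo the shift.
\end{proof}

\subsection{Stability and bounds independent of the horizon}
Consider now an infinite grid that contains the switching times, has steps at most $h$, and satisfies
\begin{equation}\label{adt}
\#\{k:t_k\in[t,t+\ell]\}\le N_0+\ell/\tau\qquad\text{for all }t,\ell\ge0,
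\end{equation}
with some $N_0\ge1$ and $\tau>0$. Every signal with a positive average dwell time in the sense of \cite{HM} has such a grid: add the multiples of $h$ to its switching times. Choosing $h$ with $\lambda_0h\le1$ limits the factor $\e^{\lambda_0h}$ to $\e$. The next result places no lower threshold on $\tau$ and does not assume quadratic stability.

\begin{corollary}\label{stable}
Suppose that $\|\Phi(t,t')\|\le c\,\e^{-\alpha(t-t')}$ for $t\ge t'\ge0$, with $\alpha>0$, and that the grid is as above. Let $P_j,Q_j\succeq\delta I$ with $\delta>0$, and $\|B_j\|,\|C_j\|\le b$. For $a\in(0,\alpha)$ put
\[
\Gamma:=\max\Big\{1,\frac{c^2b^2}{2(\alpha-a)\delta}\Big\},\qquad\kappa:=3\,\e^{2a\tau N_0}\,\Gamma^{(\lambda+a)/(\lambda+\alpha)}.
\]
There are transitions of the form \eqref{LS}, depending on $q$ only through its past and these constants, for which the ROM is uniformly exponentially stable along $q$ and, for every $T$,
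\[
\|y-\hat y\|\le2\kappa\,\e^{\lambda_0h}\sqrt{\coth(a\tau/2)}\;s\,\|u\|.
\]
\end{corollary}
\begin{proof}
Take $\rho=\e^{-2a\tau}$, and let $Y_k^\circ$ solve the recursion in \eqref{Y} with equality and $Y_0^\circ=0$. The contribution of $t'\in I_l$ to $Y_k^\circ$ has weight $\rho^{l-k}$, which by \eqref{adt} is at most $\rho^{-N_0}\e^{2a(t_k-t')}$. Hence
\[
Y_k^\circ\preceq\rho^{-N_0}\int_0^{t_k}\e^{2a(t_k-t')}\Phi(t_k,t')B_{q(t')}B_{q(t')}^\T\Phi(t_k,t')^\T\dd t'.
\]
Choose $\ell\ge0$ with $\e^{2(\lambda+\alpha)\ell}=\Gamma$. By \eqref{dom}, the part of the integral with $t_k-t'\le\ell$ is at most $\e^{2(\lambda+a)\ell}P_j$. By the decay of $\Phi$, the rest is at most $\Gamma\e^{-2(\alpha-a)\ell}\delta I$. Both exponential coefficients equal $\Gamma^{(\lambda+a)/(\lambda+\alpha)}$, so $Y_k^\circ\preceq\frac23\kappa P_j$ for every $j$. For any $T$, cut the grid at $T$ and let $Z_k$ solve the recursion in \eqref{Z} with equality and $Z_{K+1}=0$. The same argument gives $Z_k\preceq\frac23\kappa Q_j$.

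To make the $Y_k$ uniformly positive definite, let
\[
Y_k':=\sum_{l=0}^k\rho^{l-k}\Phi(t_k,t_l)\Phi(t_k,t_l)^\T.
\]
Then $Y_k'\succeq I$ and $\Phi_kY_k'\Phi_k^\T\preceq\rho Y_{k+1}'$. Since $t_k-t_l\ge\tau(k-l-N_0)$, we have
\[
\|Y_k'\|\le c_1:=\frac{c^2\e^{2\alpha\tau N_0}}{1-\e^{-2(\alpha-a)\tau}}.
\]
As $\kappa\ge3$, the matrices $Y_k:=Y_k^\circ+(\delta/c_1)Y_k'$ satisfy \eqref{Y}. They do not depend on $T$, and the error bound follows from Theorem~\ref{main}.

For stability let $u=0$. Any reduced state can be written as $\hat x(t_k^+)=W_{q_k}^\T Y_k^{1/2}\zeta_k$ with $\zeta_k=Y_k^{-1/2}V_{q_k}\hat x(t_k^+)$. Whenever $\hat x(t_k^+)$ has such a representation, $\hat x(t_{k+1}^-)=\hat F_k(\zeta_k,0)$, and \eqref{LS} gives
\[
\hat x(t_{k+1}^+)=W_{q_{k+1}}^\T Y_{k+1}^{1/2}\zeta_{k+1},\qquad\zeta_{k+1}:=Y_{k+1}^{-1/2}F_k\Pi_k(\zeta_k,0).
\]
From $F_kF_k^*\preceq\rho Y_{k+1}$ we get $\|\zeta_{k+1}\|\le\sqrt\rho\,\|\zeta_k\|$. The matrices $Y_k$ and $Y_k^{-1}$ are uniformly bounded, and so are $\e^{\pm\hat A_jt}$ for $0\le t\le h$. An interval of length $\ell$ contains at least $\ell/h-1$ grid points. Uniform exponential stability follows.
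\end{proof}

\begin{remark}\label{dwell}
Gramians adapted to a minimum dwell time $\tau$ achieve $\kappa=1$. Suppose that $\lambda_0=0$ and that, for some $\rho<1$ and all $i\ne j$,
\[
\e^{A_j\tau}P_j\e^{A_j^\T\tau}+\int_0^\tau\e^{A_jt}B_jB_j^\T\e^{A_j^\T t}\dd t\preceq\rho P_i,
\]
together with the same inequality for $(A_j^\T,C_j^\T,Q_j,Q_i)$. These are dwell-time conditions of the type introduced in \cite{GC}. Because $\lambda_0=0$, their left-hand sides are nonincreasing in $\tau$. For every signal with dwell time at least $\tau$, Assumption~\ref{ass} therefore holds with $\kappa=1$, $Y_k=P_{q_k}$, $Z_k=Q_{q_{k-1}}$ for $k\le K$, and $Z_{K+1}=0$. The bound \eqref{mainbound} is then uniform in $K$ and $T$, and $J_k$ depends only on $q_{k-1}$, $q_k$, and $h_{k-1}$.
\end{remark}

\subsection{Numerical aspects and limitations}
Suppose that the $\tilde P_j$ and $\tilde Q_j$ of Proposition~\ref{rates} are given by factors with $n_0\ll n$ columns in total. On the orthogonal complement of the span of these columns, all Gramians equal $\delta I$. The corresponding singular value $\delta$ is the smallest one and is discarded. Hence $H_j=2s_jI$ on that complement, and $L_j$ has its range in the span. For fixed $M$, the small matrices $G_j$, $L_i^\T HL_j$, and $J_{ij}$ can thus be computed once in $\mathcal O(nn_0^2)$ operations. Given the reduced trajectory and $\|u\|$, the bound of Theorem~\ref{post} then costs $\mathcal O(K\max_jr_j^2)$ operations.

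The transitions \eqref{LS} are more expensive. They require $Y_k$ and
\[
F_k\hat F_k^*=\Phi_kY_kW_j\hat\Phi_k^\T+\int_0^{h_k}\e^{A_jt}B_j\hat B_j^\T\e^{\hat A_j^\T t}\dd t,\qquad j=q_k.
\]
This full-order work is done once per signal and serves all inputs. In the setting of Remark~\ref{dwell} it is done once per mode and interval length.

The factor $\e^{\lambda T}$ is pessimistic when the GLEs need a large $\beta$. We do not claim that Theorem~\ref{post} is always numerically smaller than the bound of \cite{MU}, which has access to the full trajectory. Moreover, shifting and Lemma~\ref{storage} show that a single projection $(V_j,W_j)$, used for all modes, has error at most $2\e^{\lambda T}s_j\|u\|$. The bounds containing $\e^{\lambda T}$ thus certify the PBR but do not show that it outperforms a single projection. The benefit of mode-dependent Gramians appears in Theorem~\ref{main}, Corollary~\ref{stable}, and Remark~\ref{dwell}, where this factor is absent.

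\section{Examples showing sharpness}\label{sec5}

\begin{proposition}\label{sharp}
In each of the following cases there are an SLS with $n=2$ and Hurwitz modes, Gramians with $\lambda_0=0$, orders $r_j$, a signal with $K$ switches, and an input $u\ne0$, such that Assumption~\ref{ass} holds with $\rho=1$ and the stated $\kappa$, and the stated inequality holds for every choice of the transitions $J_k$.
\begin{enumerate}
\item For every $K\ge1$ and $\kappa=3$: $\|y-\hat y\|\ge\sqrt{K/6}\;s\|u\|$.
\item For $K=2$ and every $\kappa>1$: $\|y-\hat y\|\ge\frac12\kappa s\|u\|$.
\end{enumerate}
\end{proposition}
\begin{proof}
In both cases $Y_k$ and $Z_k$ are the reachability and observability Gramians of the FOM.

(1) Let $\sigma=(2K)^{-1/2}$, $\varepsilon>0$, and $U=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$. Define
\begin{align*}
A_1&=\diag(-\varepsilon,-1),&B_1&=0,&C_1&=(0,\sqrt2\,\sigma),\\
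A_2&=UA_1U^{-1},&B_2&=\sqrt{2\varepsilon}\,(1,1)^\T,&C_2&=0,
\end{align*}
and $P_1=I$, $Q_1=\diag(1,\sigma^2)$, $P_2=UU^\T$, $Q_2=U^{-\T}Q_1U^{-1}$. Then $\lambda_0=0$, and both modes have singular values $1$ and $\sigma$. For $r_1=r_2=1$ we get $s=\sigma$ and $\hat C_1=\hat C_2=0$. Hence $\hat y=0$ for all transitions.

Let mode $2$ be active until $t_1=\varepsilon^{-2}$, followed by $K$ intervals of unit length with modes $1,2,1,\dots$. Then $Y_1=(1-\e^{-2/\varepsilon})(1,1)^\T(1,1)$. Let $u$ be the input of norm one on $I_0$ that steers the state to $\sqrt{1-\e^{-2/\varepsilon}}\,(1,1)^\T$, extended by zero. As $\varepsilon\to0$, the dynamics on the last $K$ intervals converge to
\[
\dot x_1=0,\qquad\dot x_2=-x_2+\chi(t)x_1,
\]
where $\chi$ is the indicator function of mode $2$. The matrices $Y_k$ and $Z_k$ and the output energy converge accordingly, while $P_j$ and $Q_j$ do not depend on $\varepsilon$. We examine the limit.

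The trajectory starting at $(1,1)^\T$ has $x_1=1$ and $0\le x_2\le1$. Therefore $\|x(t_k)\|_{P_j^{-1}}^2\le2$, and $Y_k=x(t_k)x(t_k)^\T\preceq2P_j$ for $k\ge1$ and $j=1,2$.

The trajectory starting at $(a,b)^\T$ at time $t_k$ has $x_2(t)=b\e^{-(t-t_k)}+a\varphi(t)$ with $0\le\varphi(t)\le1-\e^{-(t-t_k)}$. Thus
\[
|x_2(t)|\le|a|+\min\{|b|,|b-a|\}\,\e^{-(t-t_k)}.
\]
Since $2K\sigma^2=1$, its output has norm at most $|a|+\sigma\min\{|b|,|b-a|\}$. This gives $Z_k\preceq2Q_j$ for $j=1,2$. Consequently $\kappa=3$ is admissible for small $\varepsilon$.

Along the trajectory starting at $(1,1)^\T$, each of the $\lceil K/2\rceil$ intervals in mode $1$ begins with $x_2\ge1-\e^{-1}$. Each contributes an output energy of at least $\sigma^2(1-\e^{-1})^2(1-\e^{-2})>\sigma^2/3$. Hence $\|y\|^2>K\sigma^2/6$ for small $\varepsilon$.

(2) Take three modes with $A_j=-I$, $B_1=C_3^\T=(\sqrt2,0)^\T$, and all other input and output matrices zero. For $j=1,3$ let $P_j=Q_j=\diag(1,1/\kappa)$ and $r_j=1$. Let $P_2=Q_2=I/\kappa$ and $r_2=0$. Then $\lambda_0=0$ and $s=1/\kappa$. For the mode sequence $1,2,3$ we have $Y_k,Z_k\preceq\diag(1,0)$, so Assumption~\ref{ass} holds. Since $r_2=0$ and $B_3=0$, the reduced output vanishes on $I_2$. A suitable input of norm one gives
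\[
\|y\|_{I_2}^2=(1-\e^{-2h_0})\,\e^{-2h_1}\,(1-\e^{-2h_2}).
\]
This exceeds $1/4=(\kappa s/2)^2$ if $h_0$ and $h_2$ are large and $h_1$ is small.
\end{proof}

The Gramians in these examples are not GLE solutions. The proposition shows that Theorem~\ref{main} is sharp in $K$ and in $\kappa$ separately, up to absolute constants. It does not decide whether $\sqrt K$ is also necessary in Theorem~\ref{static} and Corollary~\ref{any}.

\section{Conclusions and perspectives}
The error of the PBR of \cite{MU} can be certified from the reduced trajectory alone, but its transitions can cause exponential growth in the number of switches. With least-squares transitions, the same reduced modes admit a priori bounds of order $\sqrt K$ times the discarded singular values, and this order is optimal under Assumption~\ref{ass}. For an exponentially stable FOM and a positive average dwell time, transitions on a grid with bounded steps also preserve stability and give a bound independent of the horizon.

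Two questions remain open. One is whether constant transition matrices can achieve the bound of Corollary~\ref{stable}. The other is how the new transitions perform on large discretized models, which we have not tested numerically.

\begin{thebibliography}{99}
\bibitem{AD} W.~N. Anderson and R.~J. Duffin. Series and parallel addition of matrices. \emph{J. Math. Anal. Appl.}, 26:576--594, 1969.
\bibitem{GC} J.~C. Geromel and P.~Colaneri. Stability and stabilization of continuous-time switched linear systems. \emph{SIAM J. Control Optim.}, 45(5):1915--1930, 2006.
\bibitem{GPAF} I.~V. Gosea, M.~Petreczky, A.~C. Antoulas, and C.~Fiter. Balanced truncation for linear switched systems. \emph{Adv. Comput. Math.}, 44(6):1845--1886, 2018.
\bibitem{GPLWA} I.~V. Gosea, M.~Petreczky, J.~Leth, R.~Wisniewski, and A.~C. Antoulas. Model reduction of linear hybrid systems. arXiv:2003.07954, 2020.
\bibitem{HM} J.~P. Hespanha and A.~S. Morse. Stability of switched systems with average dwell-time. In \emph{Proc. 38th IEEE Conf. Decision and Control}, pages 2655--2660, 1999.
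\bibitem{KMUV} M.~Kartmann, M.~Manucci, B.~Unger, and S.~Volkwein. Balancing-based model reduction for output-constrained optimal control of switched linear systems. arXiv:2611.18424, 2026.
\bibitem{MU} M.~Manucci and B.~Unger. Model reduction for switched linear systems via generalized Lyapunov equations. arXiv preprint, January 2026.
\bibitem{PP} A.~V. Papadopoulos and M.~Prandini. Model reduction of switched affine systems. \emph{Automatica}, 70:57--65, 2016.
\bibitem{PWL} M.~Petreczky, R.~Wisniewski, and J.~Leth. Balanced truncation for linear switched systems. \emph{Nonlinear Anal. Hybrid Syst.}, 10:4--20, 2013.
\bibitem{PGB} I.~Pontes Duff, S.~Grundel, and P.~Benner. New Gramians for linear switched systems: reachability, observability, and model reduction. arXiv:1806.00406, 2018.
\bibitem{Red} M.~Redmann. Type II balanced truncation for deterministic bilinear control systems. \emph{SIAM J. Control Optim.}, 56(4):2593--2612, 2018.
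\bibitem{SR} H.~Sandberg and A.~Rantzer. Balanced truncation of linear time-varying systems. \emph{IEEE Trans. Automat. Control}, 49(2):217--229, 2004.
\end{thebibliography}

\appendix
\section{Technical proofs}\label{app}

\subsection{Proof of Lemma~\ref{storage}}
We drop the index $j$, so that $s$ now stands for $s_j$, and use balanced coordinates, in which $P=Q=\Sigma=\diag(\sigma_i)$. Let $d_1>\dots>d_N$ be the distinct discarded values. Let $\Pi_0$ be the projector onto the first $r$ coordinates and, for $l\ge1$, let $\Pi_l$ be the projector onto the coordinates with $\sigma_i\ge d_l$. For vectors $\xi^l$ in the range of $\Pi_l$, define
\[
\Omega(\xi^0,\dots,\xi^N):=s\sum_{l=1}^N\Big(d_l^{-1}\|\xi^l-\xi^{l-1}\|_\Sigma^2+d_l\|\xi^l+\xi^{l-1}\|_{\Sigma^{-1}}^2\Big).
\]

\emph{Step 1: dissipation of $\Omega$.} This is the known one-step computation. Let $\dot\xi^l=\Pi_l(A\xi^l+Bu)$ for all $l$. Fix $l\ge1$, and set $\xi_\pm:=\xi^l\pm\xi^{l-1}$ and $z:=(\Pi_l-\Pi_{l-1})(A\xi^{l-1}+Bu)$. Then
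\[
\dot\xi_-=\Pi_lA\xi_-+z,\qquad\dot\xi_+=\Pi_l(A\xi_++2Bu)-z,\qquad\Sigma z=d_lz,\qquad z^\T\xi_\pm=z^\T\xi^l.
\]
The projector $\Pi_l$ commutes with $\Sigma$ and fixes $\xi_\pm$. The two LMIs therefore give, pointwise in time,
\begin{align*}
\tfrac{\mathrm d}{\mathrm dt}\|\xi_-\|_\Sigma^2&\le-\|C\xi_-\|^2+2d_lz^\T\xi^l,\\
\tfrac{\mathrm d}{\mathrm dt}\|\xi_+\|_{\Sigma^{-1}}^2&\le-\|B^\T\Sigma^{-1}\xi_+\|^2+4\xi_+^\T\Sigma^{-1}Bu-2d_l^{-1}z^\T\xi^l\le4\|u\|^2-2d_l^{-1}z^\T\xi^l.
\end{align*}
The terms containing $z$ cancel in $\dot\Omega$. Since $\sum_ld_l=s$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{chain}
\dot\Omega\le4s^2\|u\|^2-s\sum_ld_l^{-1}\|C(\xi^l-\xi^{l-1})\|^2\le4s^2\|u\|^2-\|C(\xi^N-\xi^0)\|^2.
\end{equation}

\emph{Step 2: minimization over the intermediate states.} We show that $S(x,\hat x)$ is the minimum of $\Omega$ subject to $\xi^N=x$ and $\xi^0=(\hat x,0)$. For $\theta>0$, let $m_\theta(a,b)$ be the minimum of $\int_0^\theta(\phi^2+\phi'^2)$ over functions with boundary values $a$ and $b$. Solving $\phi''=\phi$ gives
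\begin{equation}\label{m}
\begin{aligned}
m_\theta(a,b)&=\tfrac12\coth(\theta/2)\,(a-b)^2+\tfrac12\tanh(\theta/2)\,(a+b)^2\\
&=\coth\theta\,\Big(a-\frac b{\cosh\theta}\Big)^2+\tanh\theta\;b^2.
\end{aligned}
\end{equation}
On a half-line with boundary value $a$, the minimum is $a^2$. Concatenating intervals shows that
\begin{equation}\label{concat}
\min_c\big(m_\theta(a,c)+m_{\theta'}(c,b)\big)=m_{\theta+\theta'}(a,b),\qquad\min_c\big(m_\theta(a,c)+c^2\big)=a^2.
\end{equation}
The function $\Omega$ is a sum over the coordinates $i$ and the indices $l$. If $\sigma_i>d_l$, the term $(i,l)$ equals $2s\,m_\theta(\xi_i^l,\xi_i^{l-1})$ with $\theta=\log\frac{\sigma_i+d_l}{\sigma_i-d_l}$, because then $\tanh(\theta/2)=d_l/\sigma_i$. If $\sigma_i=d_l$, then $\xi_i^{l-1}=0$ and the term equals $2s(\xi_i^l)^2$. If $\sigma_i<d_l$, it vanishes. By \eqref{concat} and the second line of \eqref{m},
\begin{equation}\label{closed}
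\min\Omega=2s\sum_{i\le r}m_{\theta_i}(x_i,\hat x_i)+2s\sum_{i>r}x_i^2=S(x,\hat x).
\end{equation}
To prove \eqref{diss}, start the intermediate states at time $t'$ from the minimizer and integrate \eqref{chain}. Then $\Omega=S$ at $t'$ and $\Omega\ge S$ at $t''$.

\emph{Step 3: proof of \eqref{sandwich}.} For $i\le r$ put $\tau_i:=\tanh(\theta_i/2)$. For $i>r$ put $\tau_i:=1$ and $\hat x_i:=0$. By \eqref{closed} and the first line of \eqref{m},
\[
S(x,\hat x)=s\sum_{i=1}^n\big(\tau_i^{-1}(x_i-\hat x_i)^2+\tau_i(x_i+\hat x_i)^2\big).
\]
We have $\tau_i\le s/\sigma_i$ for all $i$. For $i\le r$ this follows from the subadditivity of $\tanh$ on $[0,\infty)$, and for $i>r$ from $\sigma_i\le s$. Hence $S(x,\hat x)\ge\sum_i\sigma_i(x_i-\hat x_i)^2$, which is the first inequality. If $\hat x_i=x_i$ for all $i\le r$, then $S(x,\hat x)\le4s\sum_i\tau_ix_i^2\le4s^2\sum_ix_i^2/\sigma_i$, which is the second.\qed

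\end{document}
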